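# Sharp Comparison of Patience Distributions for Sequential Choice under Marketing Fatigue

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sends messages one after another earns revenue when a user accepts and pays a penalty when her patience runs out. Cao and Sun (2019) showed that the optimal payoff rises when patience increases in the usual stochastic order. We determine how far this result can be improved. A weaker hypothesis, a discrete total time on test order, always suffices. It is also necessary when the favored distribution has an increasing failure rate, and in that case we compute the worst payoff ratio exactly. The still weaker increasing concave order does not suffice: making patience less variable can lower the optimal payoff. However, with payoffs measured from the worst outcome, the platform always keeps a fraction

$$\rho^*=\min_{b>0}\frac{b}{(1+b)(1-e^{-b})}=0.7701\ldots$$

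This constant is best possible, and geometric patience is asymptotically extremal. The proof rests on a sharp version of Chebyshev's sum inequality for subsequences. When valuations depend on hidden user contexts, we characterize the worst ratio for every pair of distributions.

## 1 Introduction

The value of a messaging campaign depends on how many unwanted messages its recipients tolerate. A marketer who chooses between two audiences, or who changes a product in a way that affects fatigue, needs to know which patience distribution is better. An answer that holds for all messages is especially useful, since their valuations are usually unknown when the choice is made.

Cao and Sun (2019) gave one such answer when they introduced the sequential choice bandit. Their Proposition 4 states that if $W_1$ is stochastically larger than $W_2$, then the optimal payoff under patience $W_1$ is at least the optimal payoff under $W_2$. This hypothesis is restrictive. It cannot compare two distinct distributions with the same finite mean. In particular, it does not say whether a geometric model with the correct mean is optimistic or pessimistic.

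It is natural to expect that less variable patience is also better. Without a penalty, this is true for a platform that is told each user's patience, because its revenue is concave in that patience (Chen et al., 2021). It is false otherwise. Take a penalty of 1 and two identical messages, each rarely accepted and worth $1/2$ in expectation. If patience is uniform on $\{1,2,3\}$, the optimal payoff is about $1/6$. If it is uniform on $\{1,3\}$, the optimal payoff is about $1/4$. In the second population, a user who survives one message can be shown another at no risk.

We study the worst ratio $\rho(W_1,W_2)$ between the two optimal payoffs over all sets of messages and all penalties. We make four contributions.

1. We weaken the stochastic order to a total time on test order. When $W_1$ has an increasing failure rate, no further weakening is possible, and we give a formula for $\rho$ (Theorem 5).
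2. We construct mean-preserving spreads of the geometric distribution that drive $\rho$ down to $\rho^*=0.7701\ldots$ (Proposition 7).
3. We prove that this is the worst case. For all pairs of distributions,
$$\rho^*\kappa\le\rho\le\kappa,\qquad \kappa=\inf_{k\ge1}\frac{E\min(W_1,k)}{E\min(W_2,k)}$$
(Theorem 10).
4. With hidden user contexts, we determine the worst ratio for all pairs (Theorem 11). We also show that the stochastic order cannot be weakened at all if the comparison must survive pooling with other users (Proposition 12).

These results concern the optimal payoff, which is the long-run average payoff of any policy with sublinear regret. We do not study regret rates.

## 2 Literature review

**Sequential choice and product ranking.** Wang and Tulabandhula (2019) and Cao, Sun and Shen develop further learning algorithms under abandonment. Without a penalty, our model is the ranking problem studied by Kempe and Mahdian (2008), Chen et al. (2021) and Brubach et al. (2021).

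The closest quantitative results are those of Chen et al. They prove the concavity mentioned above. They also show that, under an increasing failure rate, one ranking earns a $1/e$ fraction of the revenue of a clairvoyant who knows the patience. Together, these facts give $\rho\ge1/e$ when $\kappa=1$ and $W_1$ has an increasing failure rate. We replace $1/e$ by the optimal constant and remove the assumption. The clairvoyant cannot be used for this purpose, because Brubach et al. show that its advantage is unbounded in general.

**Stochastic orders and random horizons.** The total time on test transform comes from reliability theory (Barlow and Campo, 1975; Klefsjö, 1982). The associated order is due to Kochar et al. (2002). Our necessity proof uses the tangent construction familiar from age replacement (Bergman and Klefsjö, 1982). Quah and Strulovici (2013) compare discount functions in stopping and control problems. Alijani et al. (2020) and Giambartolomei et al. (2024) use stochastic orders to prove prophet inequalities with a random horizon and identically distributed values. Our Theorem 11 follows the pattern of Blackwell's (1953) comparison of experiments, with deletion of messages in place of garbling.

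**Convolution inequalities.** Lower bounds on the maximum of a convolution arise in additive combinatorics; see Barnard and Steinerberger (2019). We need a sharp bound for two different monotone functions. We are not aware of an earlier statement of this bound (Lemma 8) or of its consequence for subsequences (Lemma 9).

## 3 Model

An *instance* consists of a penalty $c\ge0$ and finitely many messages. Message $i$ has revenue $r_i\ge0$ and valuation $u_i\in[0,1)$. The platform offers a possibly empty sequence $\mathbf S=(i_1,\dots,i_m)$ of distinct messages. The user accepts each displayed message $i$ independently with probability $u_i$, and leaves upon accepting. She has an independent patience $W\in\{1,2,\dots\}$ and abandons at her $W$th rejection. We write $[n]=\{1,\dots,n\}$.

**Payoff.** With $\pi_k=\prod_{j\le k}(1-u_{i_j})$, the expected payoff is

$$E[U(\mathbf S,W)]=\sum_{k=1}^m P(W\ge k)\,\pi_{k-1}u_{i_k}r_{i_k}-c\sum_{k=1}^mP(W=k)\,\pi_k .$$

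Let $V(W)\ge 0$ be its maximum over $\mathbf S$. A user either accepts, abandons, or outlasts the sequence. Therefore

$$E[U(\mathbf S,W)]+c=\sum_{k=1}^{m+1}P(W\ge k)\,a_k,\qquad a_k=\pi_{k-1}u_{i_k}(r_{i_k}+c)\ \ (k\le m),\quad a_{m+1}=c\pi_m. \tag{3.1}$$

**Comparison of patience distributions.** We say that $W_1$ *dominates* $W_2$ if $V(W_1)\ge V(W_2)$ on every instance. More generally, let

$$\rho=\rho(W_1,W_2)=\inf\frac{V(W_1)+c}{V(W_2)+c},$$

where the infimum is over instances with a positive denominator. A single message with $c=0$ shows that $\rho\le1$, so dominance means $\rho=1$.

Adding $c$ measures payoff from the worst outcome. Proposition 7 shows that some shift is needed for a multiplicative guarantee. The ratio is unchanged by a common rescaling of $r$ and $c$, so both may be restricted to $[0,1]$.

Throughout, we write

$$\lambda_k=P(W_1\ge k),\quad \mu_k=P(W_2\ge k),\quad \Lambda(x)=E\min(W_1,x),\quad M(x)=E\min(W_2,x).$$

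Thus $\Lambda(k)=\lambda_1+\dots+\lambda_k$, and $\Lambda$ is linear between integers. Let $\kappa=\inf_{k\ge1}\Lambda(k)/M(k)\le 1$. The equality $\kappa=1$ says that $W_1$ exceeds $W_2$ in the *increasing concave order*. For equal finite means, it says that $W_2$ is a mean-preserving spread of $W_1$ (Shaked and Shanthikumar, 2007, Chapters 3 and 4).

**Deleting messages.** Our lower bounds on $\rho$ come from deleting messages from a sequence that is optimal for $W_2$. For $A\subseteq[n]$ and $a\in\mathbb R_+^n$, define

$$\ell_k(A)=\mathbf 1(k\in A)\,\lambda_{|A\cap[k]|},\qquad D(a)=\max_{A\subseteq[n]}\sum_{k}a_k\ell_k(A),\qquad \delta=\inf_{n,\,a}\frac{D(a)}{\sum_k\mu_ka_k}.$$

Again, the infimum is over positive denominators.

**Lemma 1.** $\rho\ge\delta$.

*Proof.* Let $(i_1,\dots,i_m)$ be optimal for $W_2$, with weights $a$ as in (3.1). Given $A\subseteq[m+1]$, offer the messages $i_k$ with $k\in A\cap[m]$ in their original order.

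A retained message $i_k$ moves to position $|A\cap[k]|$. Its weight is at least $a_k$, since deletion only removes factors $1-u_i$. Likewise, the last term of (3.1) has weight at least $a_{m+1}$, and its position is $|A|$ if $m+1\in A$. Hence

$$V(W_1)+c\ge D(a)\ge\delta\sum_k\mu_ka_k=\delta\,(V(W_2)+c).\qquad\blacksquare$$

**Identical messages.** For upper bounds we use a simple family of instances.

**Lemma 2.** For $n\ge1$ and $w,c\ge0$ such that the denominator is positive,

$$\rho\le\frac{\max_{0\le j\le n}\{w\Lambda(j)+c\lambda_{j+1}\}}{wM(n)+c\mu_{n+1}}.$$

In particular, $\rho\le\kappa$.

*Proof.* Take $n$ messages with $u_i=\varepsilon$ and $r_i=w/\varepsilon$. As $\varepsilon\to0$, the value of (3.1) for a sequence of length $j$ tends to $w\Lambda(j)+c\lambda_{j+1}$ under $W_1$. Under $W_2$, offer all $n$ messages. The last claim is the case $w=1$, $c=0$. ∎

The next lemma transfers our results to product ranking, where there is no penalty.

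**Lemma 3.** The value of $\rho$ is unchanged if only instances with $c=0$ are allowed.

*Proof.* Given an instance, raise every revenue by $c$, add a message with revenue $c$ and valuation 1, and set the penalty to zero. Appending the new message never hurts, and nothing after it is seen. By (3.1), the new optimal payoff is $V(W)+c$ for every $W$. The optimal payoff is continuous in the valuations, so the valuation 1 can be approximated from below. ∎

## 4 Characterization of payoff dominance

The right comparison plots the fraction of users who remain against the expected amount of patience already used.

**Definition 4.** Let $\phi_1:[0,\infty)\to[0,1]$ interpolate linearly between the points $(\Lambda(j),\lambda_{j+1})$, $j\ge0$, and let $\phi_1(s)=0$ for $s\ge EW_1$. Define $\phi_2$ from $W_2$ in the same way. We say that $W_1$ exceeds $W_2$ in the discrete *total time on test order* if $\phi_1\ge\phi_2$.

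The function $\phi_1$ is continuous and nonincreasing. When $\lambda_j>0$, its slope on $[\Lambda(j-1),\Lambda(j)]$ is $-h_j$, where $h_j=P(W_1=j\mid W_1\ge j)$. We say that $W_1$ has an *increasing failure rate* (IFR) if these $h_j$ are nondecreasing. Equivalently, $\phi_1$ is concave on $[0,EW_1]$.

For all $x\ge0$, we have

$$\phi_1(\Lambda(x))=\Lambda(x+1)-\Lambda(x). \tag{4.1}$$

Indeed, if $x=j+z$ with $j$ an integer and $0\le z\le1$, both sides equal $(1-z)\lambda_{j+1}+z\lambda_{j+2}$.

**Theorem 5.** Let

$$\tau=\max\{t\in[0,1]:\ \phi_1(tM(k-1))\ge t\mu_k\ \text{ for all }k\ge1\}.$$

(a) For all $W_1$ and $W_2$, we have $\rho\ge\delta\ge\tau$. In particular, $\phi_1\ge\phi_2$ implies that $W_1$ dominates $W_2$.

(b) If $W_1$ is IFR and $W_2$ is arbitrary, then $\rho=\delta=\tau$. Moreover, $W_1$ dominates $W_2$ if and only if $\phi_1\ge\phi_2$.

*Proof.* (a) We construct $x_0=0,x_1,x_2,\dots$ with

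$$x_{k-1}\le x_k\le x_{k-1}+1,\qquad \Lambda(x_k)=\tau M(k).$$

Given $x_{k-1}$, identity (4.1) yields

$$\Lambda(x_{k-1}+1)=\tau M(k-1)+\phi_1(\tau M(k-1))\ge\tau M(k).$$

So $x_k$ exists by continuity.

We round these positions by systematic sampling (Madow, 1949). Let $\xi$ be uniform on $[0,1)$ and put $L_k=\lfloor x_k+\xi\rfloor$. Then $L_0=0$ and $L_k-L_{k-1}\in\{0,1\}$. For $A=\{k\le n:L_k>L_{k-1}\}$, we have

$$\ell_k(A)=\Lambda(L_k)-\Lambda(L_{k-1}).$$

Since $\Lambda$ is linear between integers, $E\Lambda(L_k)=\Lambda(x_k)$. Hence $E\ell_k(A)=\tau\mu_k$ for all $k\le n$, and so $\delta\ge\tau$. Lemma 1 gives $\rho\ge\delta$.

If $\phi_1\ge\phi_2$, then $\phi_1(M(k-1))\ge\phi_2(M(k-1))=\mu_k$ for every $k$. Thus $\tau=1$.

(b) Suppose $\tau<t\le1$. We show that $\rho\le t$. There is a $k\ge2$ such that $s=tM(k-1)$ satisfies $\phi_1(s)<t\mu_k$.

If $s\ge EW_1$, then $\rho\le\kappa\le EW_1/M(k-1)\le t$.

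Otherwise, let $-h\le0$ be the right derivative of $\phi_1$ at $s$. By concavity, every $j\ge0$ satisfies

$$h\Lambda(j)+\lambda_{j+1}\le hs+\phi_1(s)<t\,\big(hM(k-1)+\mu_k\big).$$

Lemma 2 with $n=k-1$, $w=h$ and $c=1$ gives $\rho\le t$. Together with (a) and $\rho\le1$, this proves $\rho=\delta=\tau$.

Finally, suppose $\rho=1$. Then $\tau=\kappa=1$, and so $EW_2\le EW_1$. All the interpolation points of $\phi_2$ therefore lie on or below the concave part of $\phi_1$. Hence $\phi_2\le\phi_1$. ∎

Part (a) contains the proposition of Cao and Sun. If $\lambda_k\ge\mu_k$ for all $k$, then (4.1) gives

$$\phi_1(M(x))\ge\phi_1(\Lambda(x))\ge\phi_2(M(x))$$

for all $x\ge0$, so $\phi_1\ge\phi_2$.

The proof of (b) shows that, for IFR patience, instances with identical messages already determine the worst ratio. We now specialize to the geometric law $G_p$, for which $P(G_p\ge k)=q^{k-1}$ and $q=1-p$.

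**Corollary 6.** For every $W$ and every $p\in(0,1]$,

$$\frac1{\rho(G_p,W)}=\sup_{j\ge0}\big\{p\,E\min(W,j)+P(W>j)\big\}.$$

Suppose also that $EW=1/p$. Then $G_p$ dominates $W$ if and only if

$$E[W-j\mid W>j]\ge EW\quad\text{whenever }P(W>j)>0.$$

If all these inequalities are reversed, then $W$ dominates $G_p$.

*Proof.* The curve of $G_p$ is $(1-ps)^+$. Theorem 5(b) gives the formula, with $j$ restricted to $P(W>j)>0$. If $W$ has a largest value $K$, the remaining terms equal $pEW$. This is at most the term $j=K-1$, so they may be included.

When $EW=1/p$, the $j$th term equals $1+P(W>j)-pE(W-j)^+$. This gives the second claim. Under the reversed inequalities, every interpolation point of the curve of $W$ lies on or above the line $1-ps$. Theorem 5(a) then applies. ∎

The two conditions are known as *new worse* and *new better than used in expectation*. They hold, respectively, for mixtures of geometric laws and for IFR laws. A geometric model with the correct mean is therefore optimistic on every instance for the first class, and pessimistic on every instance for the second.

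## 5 The cost of less variable patience

We now turn to the increasing concave order. We first construct a bad pair of distributions and then prove that no pair is worse.

### 5.1 Construction

Fix $n\ge2$ and $p\in(0,1)$. Define $W_{n,p}$ by averaging the geometric tail probabilities over positions $2,\dots,n+1$:

$$P(W_{n,p}\ge k)=\begin{cases}\nu:=\dfrac{q(1-q^n)}{np},&2\le k\le n+1,\\[2mm] q^{k-1},&\text{otherwise.}\end{cases}$$

Averaging a block of a nonincreasing sequence keeps it nonincreasing, preserves its total, and cannot raise a partial sum. So $W_{n,p}$ is a mean-preserving spread of $G_p$, and the pair $(G_p,W_{n,p})$ has $\kappa=1$. Put

$$\Gamma_{n,p}=p+\nu\,(1+(n-1)p).$$

**Proposition 7.** We have $\rho(G_p,W_{n,p})\le1/\Gamma_{n,p}$. For fixed $b>0$,

$$\lim_{n\to\infty}\frac1{\Gamma_{n,b/n}}=\frac b{(1+b)(1-e^{-b})}. \tag{5.1}$$

Moreover, for each $c>0$ and $\eta>0$, there is an instance with $V(G_p)=0$ and $V(W_{n,p})\ge c(\Gamma_{n,p}-1)-\eta$.

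*Proof.* Take $n$ messages with $u=\varepsilon$ and $r=cp(1-\varepsilon)/\varepsilon$. Under $G_p$, each displayed message contributes $ru-cp(1-u)=0$. Thus every sequence has payoff zero.

Under $W_{n,p}$, offer all $n$ messages. As $\varepsilon\to0$, the value of (3.1) tends to

$$cp\,(1+(n-1)\nu)+c\nu=c\,\Gamma_{n,p}.$$

This proves the first and last claims. When $p=b/n$, we have $\nu\to(1-e^{-b})/b$, which gives (5.1). ∎

The right side of (5.1) is minimized at the positive root $b^*=1.7932\ldots$ of $e^b=1+b+b^2$. Its minimum is

$$\rho^*=1-\frac{b^*}{(1+b^*)^2}=0.7701\ldots$$

So a campaign that is worthless under geometric patience can earn $0.298c$ per user under a more variable distribution with the same mean.

### 5.2 Matching bound

To match the construction, we must bound $D(a)$ from below for every weight sequence $a$. The hard case has increasing weights, which are ordered opposite to $\lambda$. Deleting a prefix then produces a convolution, so we begin with an inequality for convolutions.

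**Lemma 8.** Let $f,g:[0,1]\to[0,\infty)$ be nonincreasing, and let $(f*g)(t)=\int_0^tf(t-y)g(y)\,dy$. Then

$$\max_{0\le t\le1}(f*g)(t)\ge\rho^*\int_0^1f\int_0^1g .$$

*Proof.* We may assume that both integrals equal 1. If $g=1$ almost everywhere, then $(f*g)(1)=1$ and we are done. Otherwise, the left limit $g(1-)$ is less than 1. We will average $f*g$ against an exponential weight chosen to suit $g$.

*Step 1: choice of the weight.* For $b\ge0$, let

$$H(b)=(1+b)\int_0^1g(y)e^{-b(1-y)}\,dy.$$

Then $H(0)=1$ and $H'(0)=\int_0^1yg(y)\,dy>0$. As $b\to\infty$, dominated convergence gives

$$H(b)=\frac{1+b}b\int_0^bg(1-z/b)e^{-z}\,dz\longrightarrow g(1-)<1.$$

So $H(b)=1$ for some $b>0$. Fix such a $b$ and define

$$\chi(s)=\int_0^sg(y)e^{-b(s-y)}\,dy.$$

This function is absolutely continuous, with $\chi(0)=0$ and $\chi(1)=1/(1+b)$. Almost everywhere, $\chi'=g-b\chi$. Integrating this equation gives $\chi(1)=1-b\int_0^1\chi$, and hence

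$$\int_0^1\chi(s)\,ds=\frac1{1+b}=\chi(1). \tag{5.2}$$

*Step 2: a single crossing.* Almost everywhere,

$$e^{bs}\chi'(s)=g(s)-b\int_0^s\big(g(y)-g(s)\big)e^{by}\,dy.$$

The right side is nonincreasing in $s$, because $g$ is nonincreasing. So $\chi$ is first nondecreasing and then nonincreasing. This is a special case of the strong unimodality of log-concave densities (Ibragimov, 1956). It follows that $\{s:\chi(s)\ge\chi(1)\}$ is an interval $[s_0,1]$.

Since $s\mapsto f(1-s)$ is nondecreasing,

$$\big(f(1-s)-f(1-s_0)\big)\big(\chi(s)-\chi(1)\big)\ge0\qquad(0\le s\le1).$$

Integrating and using (5.2), we obtain

$$\int_0^1f(1-s)\chi(s)\,ds\ge\frac1{1+b}.$$

*Step 3: averaging.* By Fubini's theorem, the last integral equals

$$\int_0^1(f*g)(t)\,e^{-b(1-t)}\,dt\le\frac{1-e^{-b}}b\,\max_{0\le t\le1}(f*g)(t).$$

Therefore the maximum is at least $b/\big((1+b)(1-e^{-b})\big)\ge\rho^*$. ∎

Below we use the following consequence of summation by parts.

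> **(P)** If $x_1\ge\dots\ge x_n\ge0$ and each partial sum of $y$ is at least the corresponding partial sum of $z$, then $\sum_k x_ky_k\ge\sum_k x_kz_k$.

Chebyshev's sum inequality states that $\sum_k\gamma_ka_k\ge\frac1n\sum_k\gamma_k\sum_ka_k$ when both sequences are nonincreasing. The next lemma drops the monotonicity of $a$. Terms may be deleted but not reordered, and the price is the factor $\rho^*$.

**Lemma 9.** Let $\gamma_1\ge\dots\ge\gamma_n\ge0$ and $a_1,\dots,a_n\ge0$. There are indices $i_1<\dots<i_m$ with

$$\sum_{j=1}^m\gamma_ja_{i_j}\ge\frac{\rho^*}n\sum_{k=1}^n\gamma_k\sum_{k=1}^na_k .$$

*Proof.* First suppose that $a$ is nondecreasing. On the $j$th of $n$ equal subintervals of $[0,1]$, set $f=a_{n+1-j}$ and $g=\gamma_j$. Both functions are nonincreasing. Their convolution is linear between multiples of $1/n$, and

$$(f*g)(m/n)=\frac1n\sum_{j=1}^m\gamma_ja_{n-m+j}.$$

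By Lemma 8, some suffix of $a$ satisfies the claim.

For general $a$, let $P_k=a_1+\dots+a_k$. Let $\underline a_1\le\dots\le\underline a_n$ be the increments of the greatest convex minorant of the points $(k,P_k)$, $0\le k\le n$. Its maximal linear pieces divide $[n]$ into blocks, and it equals $P$ at the block boundaries. This has two consequences:

- On each block, $\underline a$ equals the average of $a$. In particular, $\underline a\ge0$ and $\sum_k\underline a_k=\sum_ka_k$.
- Partial sums of $a$ that start at the beginning of a block are at least the corresponding sums of $\underline a$.

By the first case, some suffix of $\underline a$ satisfies the claim. It consists of the last $d$ entries of one block, followed by all later blocks. From $a$, select the *first* $d$ entries of that block, followed by all later blocks. The partial sums of this subsequence are at least those of the suffix of $\underline a$. Property (P) completes the proof. ∎

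We can now prove the main result.

**Theorem 10.** For all patience distributions $W_1$ and $W_2$,

$$\rho^*\kappa\le\delta\le\rho\le\kappa .$$

In particular, if $W_1$ exceeds $W_2$ in the increasing concave order, then every instance satisfies

$$V(W_1)+c\ge\rho^*\,(V(W_2)+c).$$

The constant $\rho^*$ cannot be increased, even if $c=0$, $W_1$ is geometric, and $EW_1=EW_2$.

*Proof.* Lemmas 1 and 2 give $\delta\le\rho\le\kappa$. Sharpness follows from Proposition 7 and Lemma 3. It remains to prove that $D(a)\ge\rho^*\kappa\sum_k\mu_ka_k$ for every $a\in\mathbb R_+^n$.

We iron the weights, as in Myerson (1981). Let $\bar a_1\ge\dots\ge\bar a_n$ be the increments of the least concave majorant of the points $(k,a_1+\dots+a_k)$, $0\le k\le n$. Its maximal linear pieces divide $[n]$ into blocks. On each block, $\bar a$ equals the average of $a$, so $\bar a\ge0$.

The partial sums of $\bar a$ are at least those of $a$. The partial sums of $\lambda$ are at least those of $\kappa\mu$. Two applications of (P) give

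$$\kappa\sum_k\mu_ka_k\le\kappa\sum_k\mu_k\bar a_k\le\sum_k\lambda_k\bar a_k. \tag{5.3}$$

Apply Lemma 9 to each block $B=\{s+1,\dots,s+d\}$, with $\gamma_j=\lambda_{s+j}$. It yields indices $i_1<\dots<i_m$ in $B$ such that

$$\sum_{j=1}^m\lambda_{s+j}a_{i_j}\ge\rho^*\sum_{k\in B}\lambda_k\bar a_k .$$

Let $A$ be the union of the selected indices over all blocks. Then $|A\cap[i_j]|\le s+j$, so $\ell_{i_j}(A)\ge\lambda_{s+j}$. Summing over blocks gives $D(a)\ge\rho^*\sum_k\lambda_k\bar a_k$. Inequality (5.3) finishes the proof. ∎

A larger constant in Lemma 8 or Lemma 9 would give a larger constant in Theorem 10. Hence both lemmas are also sharp.

## 6 Comparison with user contexts

So far, all users have had the same valuations. In a *contextual instance*, each user draws a context $\mathbf x$ from a finite set, independently of her patience. She then has valuations $u_i(\mathbf x)\in[0,1]$. The platform does not observe $\mathbf x$. Any such valuations are limits of the logit valuations of Cao and Sun, with indicator vectors as features.

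Let $\rho_{\rm ctx}$ be the worst ratio over contextual instances. In this setting, deletion determines the ratio for every pair of distributions.

**Theorem 11.** For all $W_1$ and $W_2$, we have $\rho_{\rm ctx}=\delta$. Moreover, $\delta\ge t$ if and only if, for every $n$, there is a random set $A\subseteq[n]$ with

$$E\ell_k(A)\ge t\mu_k\qquad\text{for all }k\le n. \tag{6.1}$$

If $W_2\le n$ almost surely, then $\delta$ is the value of a linear program with $O(n^2)$ variables and constraints.

*Proof.* Identity (3.1) remains valid after averaging each weight $a_k$ over contexts. Deletion can only raise the retained weights in each context. The proof of Lemma 1 therefore gives $\rho_{\rm ctx}\ge\delta$.

For the converse, fix $a\in\mathbb R_+^n$ and a small $\varepsilon>0$. Set $c=0$, and give message $k\in[n]$ the revenue $r_k=\varepsilon^{-(n+1-k)}$. With probability $a_k/r_k$, the user has context $k$ and is willing to accept exactly the messages $j\ge k$. With the remaining probability, she accepts nothing. The messages can be read as prices for one product, and the context as a willingness to pay.

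The sequence $(1,\dots,n)$ shows that $V(W_2)\ge\sum_k\mu_ka_k$.

Now consider any sequence under $W_1$. Let $A$ be the set of its messages whose index exceeds all earlier indices. These messages appear in increasing order. So each $k\in A$ has position at least $|A\cap[k]|$, and context $k$ contributes at most $a_k\ell_k(A)$. If $k\notin A$, context $k$ can only end up accepting a message $j>k$, and it contributes at most $\varepsilon a_k$. Hence

$$V(W_1)\le D(a)+\varepsilon\sum_ka_k.$$

Letting $\varepsilon\to0$ proves $\rho_{\rm ctx}\le\delta$.

Next, apply the minimax theorem to $\sum_ka_k(E\ell_k(A)-t\mu_k)$. One player chooses $a$ in the unit simplex, and the other chooses the law of $A$. This shows that (6.1) is feasible exactly when $D(a)\ge t\sum_k\mu_ka_k$ for all $a\in\mathbb R_+^n$.

Finally, subsets of $[n]$ correspond to paths through the nodes $(k,|A\cap[k]|)$, $0\le k\le n$. Every law of $A$ induces a unit flow in this acyclic graph, and every unit flow decomposes into paths. The quantity $E\ell_k(A)$ is linear in the flow. If $W_2\le n$, the constraints with $k>n$ are vacuous. ∎

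The random set in (6.1) depends only on the two patience distributions. It can therefore be applied before any valuation is learned.

Theorems 5 and 10 hold for $\rho_{\rm ctx}$ as well, since they bound $\delta$ on both sides. Their guarantees also hold when the platform personalizes on part or all of the context, by conditioning on what it observes.

A different conclusion holds when only some users change their patience. Given $W_0$ and $\alpha\in(0,1]$, let $W_i'$ be distributed as $W_i$ with probability $\alpha$ and as $W_0$ otherwise.

**Proposition 12.** $W_1'$ dominates $W_2'$ for every $W_0$ and $\alpha$ if and only if $\lambda_k\ge\mu_k$ for all $k$.

*Proof.* Mixing preserves the stochastic order, which gives sufficiency.

For necessity, suppose $\lambda_k<\mu_k$, so that $k\ge2$. Take

$$W_0=k,\qquad w=\frac{\mu_k-\lambda_k}k,\qquad \alpha=\frac w{1+w}.$$

We apply Lemma 2 to $(W_1',W_2')$ with $n=k-1$ and $c=1$. Write $\lambda_j'=P(W_1'\ge j)$. For $1\le j\le k-1$, the $j$th term in the numerator exceeds the previous term by

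$$w\lambda_j'-(\lambda_j'-\lambda_{j+1}')\ge w(1-\alpha)-\alpha=0.$$

So the maximum is attained at $j=k-1$. The denominator exceeds this maximum by

$$\alpha\big[w\big(M(k-1)-\Lambda(k-1)\big)+\mu_k-\lambda_k\big]\ge\alpha w>0.$$

Hence $\rho(W_1',W_2')<1$. ∎

Thus the proposition of Cao and Sun is best possible for a segment pooled with arbitrary other users, although it can be improved for a whole population.

## 7 Numerical examples

### 7.1 Size of the effect

Evaluating the bound of Proposition 7 gives the following values.

| $p$ | $n$ | $1/\Gamma_{n,p}$ |
|---|---|---|
| 0.5 | 4 | 0.921 |
| 0.1 | 18 | 0.802 |
| 0.01 | 179 | 0.773 |

Most of the worst-case loss is already present at $p=0.1$, the value used in the experiments of Cao and Sun.

### 7.2 Separation of the conditions

**Setup.** Let $W_1$ be uniform on $\{2,4\}$, so that $\lambda=(1,1,\frac12,\frac12,0,\dots)$. This law is not IFR. Let $W_2$ equal 4 with probability $z$ and 1 otherwise, so that $\mu=(1,z,z,z,0,\dots)$.

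**Result.** The four quantities $\tau\le\delta\le\rho\le\kappa$ have four different thresholds.

| Condition | $\tau=1$ | $\delta=1$ | $\rho=1$ | $\kappa=1$ |
|---|---|---|---|---|
| Holds exactly when | $z\le1/2$ | $z\le4/7$ | $z\le3/5$ | $z\le2/3$ |

The thresholds for $\tau$ and $\kappa$ follow from their definitions. The binding constraints are $\phi_1(1+2z)\ge z$ and $1+3z\le3$.

For $\delta$, choose $A=\{1,2,3,4\}$, $\{1,3,4\}$ and $\{1,4\}$ with probabilities $\frac47$, $\frac27$ and $\frac17$. Then $E\ell(A)=(1,\frac47,\frac47,\frac47)$. Conversely, $a=(2,1,2,4)$ has $D(a)=6$ and $\sum_k\mu_ka_k=2+7z$.

For $\rho$, Lemma 2 with $n=3$, $w=\frac13$ and $c=1$ gives $\rho\le4/(1+5z)$. So $\rho=1$ requires $z\le3/5$.

Now let $z\le3/5$. By Lemma 3, we may take $c=0$. After padding with messages of valuation zero, we may assume that $(1,2,3,4)$ is optimal for $W_2$. Put $y=1-u_2$ and $v=1-u_3$. Under $W_1$, offer

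- $(1,2,3,4)$ with probability $\alpha=z(4-2v)/(4-v)$,
- $(1,3,2,4)$ with probability $\beta=2z/(4-v)$,
- $(1,4)$ with the remaining probability, noting that $\alpha+\beta\le3z/2<1$.

Given that message 1 is rejected, messages 2, 3 and 4 are seen with probabilities

$$\alpha+\frac{\beta v}2=z,\qquad \frac{\alpha y}2+\beta\ge zy,$$

and

$$\frac{(\alpha+\beta)yv}2+1-\alpha-\beta\ \ge\ y\Big(1+zv-z\,\frac{6-v}{4-v}\Big)\ \ge\ zyv .$$

The right sides are the corresponding probabilities under $W_2$. Hence $\rho=1$.

The IFR assumption in Theorem 5(b) therefore cannot be dropped. The example also shows that, with homogeneous valuations, reordering can achieve more than deletion.

## 8 Conclusion

The stochastic order in the patience comparison of Cao and Sun can be weakened to the total time on test order, and no further when the favored distribution has an increasing failure rate. Under the increasing concave order, the comparison holds up to the sharp factor $0.7701\ldots$. With hidden contexts, random deletion characterizes the worst ratio for every pair of distributions.

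Two questions remain. First, for homogeneous valuations and non-IFR patience, we have determined $\rho$ only to within the factor $\rho^*$. Section 7.2 shows that an exact formula must account for reordering. Second, we assumed that patience is independent of valuations. A comparison of populations in which the two are correlated would require an order on joint distributions.
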